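# A short proof of the efficient influence function for causal survival analysis with treatment noncompliance

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal survival causal effects compare counterfactual survival probabilities within compliance strata. Cheng, Liu, Wruck, Li and Li derived their efficient influence function under unconfoundedness, monotonicity, principal ignorability and conditionally independent censoring, and showed that it yields a triply robust estimator. We obtain both results from one elementary unbiasedness lemma. Once the two occurrences of the propensity score are treated as separate arguments, a single estimating function can be made unbiased under two distributions at once. The influence function follows by subtraction and dominated convergence, with no nuisance function differentiated along a submodel and no remainder term. We use only the positivity, continuity and finite variance that the original formula presupposes. Consistency is proved under explicit convergence and envelope conditions on the fitted models.

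## 1. Introduction

### 1.1 Noncompliance, censoring, and the motivating question

In a pragmatic trial, participants may not take the treatment assigned to them, and their event times may be censored. Cheng et al. (2026) met both problems in the ADAPTABLE aspirin trial. They used principal stratification (Frangakis and Rubin, 2002) to define the effect of assignment on survival among compliers, always-takers and never-takers.

Their main result (Theorem 2) gives the efficient influence function (EIF) of each stratum-specific survival probability. It involves four working models: the propensity score ($\pi$), the principal score ($e$), censoring ($C$) and the outcome ($T$). Their Proposition 1 shows that the resulting estimator is consistent if all models in one of the sets

$$\{\pi,e,C\},\qquad \{\pi,T\},\qquad \{e,T\}$$

are correct. We ask whether one calculation can deliver both the efficiency statement and the robustness statement.

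### 1.2 Related literature and the present contribution

The closest earlier results are those of Jiang, Yang and Ding (2022), who built on Ding and Lu (2017) to treat uncensored outcomes, and of Bai, Tsiatis and O'Brien (2013) and Westling et al. (2024), who treated censoring without noncompliance.

Two strategies are standard for results of this kind. The first differentiates each component of the estimand along a submodel and assembles the pieces by product, quotient and chain rules (Kennedy, 2022; Luedtke, 2024). Robustness then requires a separate bias calculation. The second computes the bias at arbitrary nuisance values, arranges it as a second-order remainder, and shows that this remainder has derivative zero (Kennedy, 2022). In a related direction, Chen, Kennedy and Balakrishnan (2026) derive influence functions from Neyman orthogonality, assuming that the target and the nuisance functions are differentiable along a dense class of submodels. We compare our proof with these strategies, as we have not seen the Web Appendix containing the proofs of Cheng et al.

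Our proof uses only the cases in which the bias is exactly zero, which any proof of robustness must cover anyway. The plan is to make some nuisance functions correct for the true law and the others correct for a perturbed law. As the models are listed above, this fails, because any two of the three sets overlap. We remove the overlap by absorbing one occurrence of the propensity score into a weight function. The difference quotient of the estimand then has an exact expression, and only its continuity remains to be checked.

Several ingredients are known. The link between double robustness and influence functions was studied by Robins and Rotnitzky (2001) and Chernozhukov et al. (2022). Exact relations between two laws appear in the mixed bias property of Rotnitzky, Smucler and Robins (2021) and in the geometric account of Ying (2024). Robustness with one correct choice from each of several pairs appears in Molina et al. (2017). Our integration by parts is a scalar form of the Duhamel equation (Gill and Johansen, 1990), and expresses the familiar double robustness of censoring adjustments (Rubin and van der Laan, 2007). Our contribution is the regrouping that lets these ideas apply to this triply robust function, and the resulting proof. None of these results is assumed in Appendices A and B, which contain the main proofs.

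## 2. Notation, estimands, and assumptions

Let $X\in\mathbb R^d$ be baseline covariates and $Z\in\{0,1\}$ the assignment. Under assignment $z$, let $S(z)\in\{0,1\}$ be the treatment received, and let $T(z),C(z)\ge0$ be the event and censoring times. Write $(S,T,C)=(S(Z),T(Z),C(Z))$. We observe independent copies of $O=(X,Z,S,U,\delta)\sim P$, where $U=T\wedge C$ and $\delta=\mathbb I(T\le C)$.

The stratum $G=(S(1),S(0))$ is labelled $a$, $c$ or $n$ when it equals $(1,1)$, $(1,0)$ or $(0,0)$. Put $e_g=\mathbb P(G=g)$. The estimands are

$$\mathcal S_{z,g}(u)=\mathbb P\{T(z)\ge u\mid G=g\},\qquad \Delta_g(u)=\mathcal S_{1,g}(u)-\mathcal S_{0,g}(u).$$

The structural assumptions are those of Cheng et al.

**Assumption 1** (Unconfoundedness and overlap). $\{T(1),T(0),S(1),S(0)\}\perp Z\mid X$, and $\mathbb P(Z=1\mid X)$ is bounded away from 0 and 1.

**Assumption 2** (Monotonicity). $S(1)\ge S(0)$.

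**Assumption 3** (Principal ignorability). Given $X$, the law of $T(1)$ is the same in strata $a$ and $c$, and the law of $T(0)$ is the same in strata $n$ and $c$.

**Assumption 4** (Conditionally independent censoring). $T(z)\perp C(z)\mid\{Z=z,S,X\}$.

From now on fix $z$, $g$ and $u$, and set

$$(k,s,z^*,s^*)=\begin{cases}(1,z,1,1),&g=c,\\(0,0,1,0),&g=n,\\(0,1,0,1),&g=a.\end{cases}$$

We suppress the argument $X$ in all nuisance functions. Define

$$\pi_i=\mathbb P(Z=i\mid X),\qquad p_{ij}=\mathbb P(S=j\mid Z=i,X),\qquad w=p_{z^*s^*}-kp_{01},$$

$$\mathcal S_{zs}(r)=\mathbb P(T\ge r\mid Z=z,S=s,X),\qquad K(r)=\mathbb P(C\ge r\mid Z=z,S=s,X).$$

**Assumption 5** (Well-defined formulas). We have $e_g>0$, and almost surely $p_{zs}\,\mathcal S_{zs}(u)K(u)>0$. Given $Z=z$, $S=s$ and $X$, the time $T$ has no atoms in $[0,u)$.

*Remark 1 (Scope).* Assumption 5 records what the original statement presupposes. Its first sentence makes the denominators of the EIF positive. Its second is needed for $-\log\mathcal S_{zs}$ to be the cumulative hazard, as that statement declares it to be. The original formula can fail if $T$ has atoms, and Appendix C.1 proves the appropriate version for that case. The censoring time may have atoms throughout.

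## 3. Estimation of principal survival causal effects

### 3.1 Regrouping the nuisance functions

Time integrals are over $[0,u)$ unless limits are shown. The at-risk and event processes of the cell $(z,s)$ are

$$Y(r)=\mathbb I(Z=z,S=s,U\ge r),\qquad N(r)=\mathbb I(Z=z,S=s,\delta=1,U\le r).$$

Let $y(r)=\mathbb E\{Y(r)\mid X\}$ and $F(r)=\mathbb E\{N(r)\mid X\}$. Call a law of $O$ *admissible* if it satisfies overlap, $\mathbb Ew>0$, and almost surely $y(u)>0$ and $dF$ has no atoms in $[0,u)$. No causal assumption is involved. For any admissible law, define

$$\Lambda(r)=\int_{[0,r)}\frac{dF}{y},\qquad \mathcal S=e^{-\Lambda},\qquad \theta=\frac{\mathbb E\{w\,\mathcal S(u)\}}{\mathbb Ew}.$$

We also introduce a residual survival probability and a weight,

$$m(r)=\frac{\mathcal S(u)}{\mathcal S(r)},\qquad b(r)=\frac{w\,\mathcal S(r)}{y(r)}.$$

These definitions give

$$dF=y\,d\Lambda,\qquad d\mathcal S=-\mathcal S\,d\Lambda,\qquad dm=m\,d\Lambda,\qquad by=w\mathcal S.\tag{1}$$

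A tilde marks a fixed, possibly incorrect, working function. For each $X$ we require that $\tilde\pi_0,\tilde\pi_1>0$, that $\tilde b$ is bounded on $[0,u]$, and that $\tilde m$ is continuous and nondecreasing on $[0,u]$ with $\tilde m(u)=1$. The working functions need not be compatible with each other. With $\tilde w=\tilde p_{z^*s^*}-k\tilde p_{01}$, define

$$V(\tilde\pi,\tilde p)=\tilde w+\frac{\mathbb I(Z=z^*)}{\tilde\pi_{z^*}}\{\mathbb I(S=s^*)-\tilde p_{z^*s^*}\}-k\,\frac{1-Z}{\tilde\pi_0}(S-\tilde p_{01}),$$

$$\Psi(\tilde\pi,\tilde p,\tilde m,\tilde b)=\tilde m(0)\,V(\tilde\pi,\tilde p)+\int\tilde b\,(Y\,d\tilde m-\tilde m\,dN).$$

**Lemma 1** (One correct function from each pair). *Consider any admissible law. If $\tilde\pi=\pi$ or $\tilde p=p$, then $\mathbb E(V\mid X)=w$. If in addition $\tilde m=m$ or $\tilde b=b$, then $\mathbb E(\Psi\mid X)=w\,\mathcal S(u)$.*

The proof is in Appendix A.1. In particular, either of the two *disjoint* blocks $(\pi,m)$ and $(p,b)$ suffices for unbiasedness.

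### 3.2 Identification formulas

**Theorem 1** (Point identification). *Under Assumptions 1–5, $P$ is admissible, $w=\mathbb P(G=g\mid X)\le p_{zs}$, and on $[0,u]$*

$$\mathcal S=\mathcal S_{zs},\qquad b=\frac{w}{\pi_zp_{zs}K}.\tag{2}$$

*Moreover $\mathcal S_{z,g}(u)=\theta$, and*

$$e_g\,\mathcal S_{z,g}(u)=\mathbb E\left\{\frac{w\,Y(u)}{\pi_zp_{zs}K(u)}\right\}=\mathbb E\{w\,\mathcal S(u)\}=\mathbb E\{D_g\,\mathcal S(u)\},$$

*where $D_a=S(1-Z)/\pi_0$, $D_n=1-SZ/\pi_1$ and $D_c=SZ/\pi_1-D_a$.*

Differencing over $z$ gives the three identification formulas of Cheng et al. The proof, which is the usual one, is in Appendix A.2.

### 3.3 Efficient influence function and multiply robust estimation

Efficiency refers to the functional $\theta$ in the nonparametric model $\mathcal M_{np}$ for $O$. We use the standard submodels

$$dP_\varepsilon=(1+\varepsilon h)\,dP,\qquad h\text{ bounded},\quad \mathbb Eh=0.$$

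Their scores $h$ are dense among the square-integrable functions of mean zero (van der Vaart, 1998, Section 25.3). A subscript $\varepsilon$ marks a quantity computed under $P_\varepsilon$. The EIF is the square-integrable, mean-zero function $\psi$ such that

$$\frac{d\theta_\varepsilon}{d\varepsilon}\Big|_{\varepsilon=0}=\mathbb E(h\psi)\quad\text{for every such }h.\tag{3}$$

Appendix C.2 treats arbitrary regular submodels with uniformly bounded weights.

**Theorem 2** (Efficient influence function). *Under Assumptions 1–5, let*

$$\psi^{\mathrm{eif}}=\{\psi^{(1)}-\mathcal S_{z,g}(u)\,\psi^{(2)}\}/e_g,$$

*where*

$$\psi^{(2)}=V(\pi,p),\qquad \psi^{(1)}=\mathcal S(u)\,\psi^{(2)}+w\,\frac{\mathbb I(Z=z,S=s)}{\pi_zp_{zs}}\,H,$$

$$H=\mathcal S(u)\left[\int_0^{U\wedge u}\frac{d\Lambda(r)}{\mathcal S(r)K(r)}-\frac{\delta\,\mathbb I(U<u)}{\mathcal S(U)K(U)}\right].$$

*Then $\psi^{\mathrm{eif}}$ is the almost surely unique integrable, mean-zero solution of (3). It is therefore the EIF of $\mathcal S_{z,g}(u)$ under $\mathcal M_{np}$ whenever its variance is finite, and otherwise no EIF exists. It is bounded if $K(u)$ is bounded away from zero.*

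This is the formula of Cheng et al., with the terms outside $H$ collected into $\mathcal S(u)\psi^{(2)}$. Since $\mathcal S(u)\,d\Lambda(r)/\mathcal S(r)=dm(r)$, equation (2) gives

$$\psi^{(1)}=\Psi(\pi,p,m,b).\tag{4}$$

The proof, in Appendix B.1, evaluates this function with $(\pi,m)$ taken from $P$ and $(p,b)$ taken from $P_\varepsilon$.

For estimation, substitute fitted probabilities $\hat\pi,\hat p$, a fitted cumulative hazard $\hat\Lambda$ with $\hat{\mathcal S}=e^{-\hat\Lambda}$, and a fitted censoring survival function $\hat K$ into Theorem 2. With $\mathbb P_n$ the sample average, the multiply robust estimator is

$$\hat{\mathcal S}^{\mathrm{mr}}_{z,g}(u)=\mathbb P_n\hat\psi^{(1)}\big/\mathbb P_n\hat\psi^{(2)}.$$

The original proposition leaves the regularity of the fits implicit. We use the following condition.

**Condition R.**

1. Uniformly over $r\in[0,u]$ and bounded sets of covariate values, $(\hat\pi,\hat p,\hat\Lambda,\hat K)$ converges in probability to a nonrandom limit $(\tilde\pi,\tilde p,\tilde\Lambda,\tilde K)$. The limit $\tilde\Lambda$ is continuous in $r$, with $\tilde\Lambda(0)=0$.
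2. On such sets, $\tilde\pi_0$, $\tilde\pi_1$, $\tilde p_{zs}$, $e^{-\tilde\Lambda(u)}$ and $\tilde K(u)$ are bounded away from zero.
3. There is a fixed integrable function $M(O)$ such that, with probability tending to one, $|\hat\psi^{(1)}|+|\hat\psi^{(2)}|\le M$ everywhere.

For bounded covariates, item 3 follows from items 1 and 2. For logistic and Cox working models, items 1 and 2 hold once the coefficients and the baseline cumulative hazards converge uniformly in probability to finite limits, with the limiting event hazard atomless. A working model is *correct* if its limit is the true function. We write, for example, $\mathcal M_{\pi+T}$ for the case $\tilde\pi=\pi$ and $\tilde\Lambda=\Lambda$. The labels $e$ and $C$ refer to $\tilde p$ and $\tilde K$.

**Proposition 1** (Triple robustness). *Under Assumptions 1–5 and Condition R, $\hat{\mathcal S}^{\mathrm{mr}}_{z,g}(u)\to\mathcal S_{z,g}(u)$ in probability on $\mathcal M_{\pi+e+C}\cup\mathcal M_{\pi+T}\cup\mathcal M_{e+T}$. If these hypotheses hold for both values of $z$, the difference of the two estimators is consistent for $\Delta_g(u)$.*

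The proof is in Appendix B.2.

## 4. Discussion

The propensity score plays two roles in the estimator. It corrects errors in the principal score through $V$, and it helps correct errors in the outcome model through $b$. In practice the same fit is used in both places, which is why the three sufficient sets of models overlap. A proof is free to use different values in the two places. The estimating function is then doubly robust in two disjoint blocks, and the efficiency calculation reduces to two applications of the lemma that gives robustness.

The results here concern a fixed time $u$. We do not address the sensitivity analyses or the bootstrap inference of Cheng et al.

## Appendix A. Unbiasedness and identification

### A.1 Proof of Lemma 1

Given $X$, all the variables involved are bounded. Taking the conditional mean of $V$ gives

$$\mathbb E(V\mid X)-w=\Big(\frac{\pi_{z^*}}{\tilde\pi_{z^*}}-1\Big)(p_{z^*s^*}-\tilde p_{z^*s^*})-k\Big(\frac{\pi_0}{\tilde\pi_0}-1\Big)(p_{01}-\tilde p_{01}),$$

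which proves the first claim. By Fubini's theorem and $dF=y\,d\Lambda$,

$$\mathbb E(\Psi\mid X)=w\,\tilde m(0)+\int\tilde b\,y\,(d\tilde m-\tilde m\,d\Lambda).$$

If $\tilde m=m$, the integral vanishes by (1), and $m(0)=\mathcal S(u)$. If $\tilde b=b$, then by (1) the integral equals

$$w\int(\mathcal S\,d\tilde m+\tilde m\,d\mathcal S)=w\{\mathcal S(u)-\tilde m(0)\}.$$

In both cases the total is $w\,\mathcal S(u)$. ∎

### A.2 Proof of Theorem 1

By Assumption 1,

$$p_{ij}=\mathbb P\{S(i)=j\mid X\},\qquad \mathcal S_{zs}(u)=\mathbb P\{T(z)\ge u\mid S(z)=s,X\}.$$

By Assumption 2, the events $S(1)=1$, $S(1)=0$, $S(0)=1$ and $S(0)=0$ consist of the strata $\{a,c\}$, $\{n\}$, $\{a\}$ and $\{n,c\}$, respectively. Hence $w=\mathbb P(G=g\mid X)\le p_{zs}$. By Assumption 3, the strata making up $\{S(z)=s\}$ share one conditional law of $T(z)$. Therefore

$$\mathbb P\{T(z)\ge u,\ G=g\mid X\}=w\,\mathcal S_{zs}(u).\tag{5}$$

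Assumption 4 gives $y=\pi_zp_{zs}K\mathcal S_{zs}$ and $dF=-\pi_zp_{zs}K\,d\mathcal S_{zs}$. Together with Assumption 5, this shows that $P$ is admissible and that $d\Lambda=-d\mathcal S_{zs}/\mathcal S_{zs}$. This proves (2).

Averaging (5) gives $e_g\mathcal S_{z,g}(u)=\mathbb E\{w\mathcal S(u)\}$, so $\mathcal S_{z,g}(u)=\theta$. The other two formulas follow from $b(u)y(u)=w\mathcal S(u)$ and $\mathbb E(D_g\mid X)=w$. ∎

## Appendix B. Efficiency and robustness

### B.1 Proof of Theorem 2

By rescaling, assume $|h|\le1$. Take $|\varepsilon|\le1/2$ and put $\kappa=(1+|\varepsilon|)/(1-|\varepsilon|)\le3$. Given $X$, the density of $P_\varepsilon$ with respect to $P$ is

$$\frac{1+\varepsilon h}{\mathbb E(1+\varepsilon h\mid X)}\in[1/\kappa,\kappa].$$

Thus $\pi_\varepsilon$, $y_\varepsilon$ and $dF_\varepsilon$ are within a factor $\kappa$ of their values under $P$, and $p_\varepsilon$ and $\Lambda_\varepsilon$ are within a factor $\kappa^2$. As $\varepsilon\to0$, it follows that $p_\varepsilon\to p$ uniformly, $\mathcal S_\varepsilon\to\mathcal S$ pointwise, and $\mathbb E_\varepsilon w_\varepsilon\to e_g$. In particular, $P_\varepsilon$ is admissible for small $\varepsilon$.

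Define

$$\varphi_\varepsilon=\Psi(\pi,p_\varepsilon,m,b_\varepsilon)-\theta\,V(\pi,p_\varepsilon).$$

By (4), $\varphi_0=e_g\psi^{\mathrm{eif}}$.

*Step 1: continuity.* By overlap, $V(\pi,p_\varepsilon)$ is bounded and converges uniformly to $V(\pi,p)$. Since $m\,dF=y\,dm$, every measurable function $f$ of $(r,X)$ satisfies

$$\mathbb E\int|f|\,(Y\,dm+m\,dN)=2\,\mathbb E\int|f|\,y\,dm.$$

The measure $dm$ has mass at most one. The function $b_\varepsilon y=w_\varepsilon\mathcal S_\varepsilon\,y/y_\varepsilon$ is bounded by 3 in absolute value and converges pointwise to $by$. Taking $f=b_\varepsilon$ shows that $\varphi_\varepsilon$ is integrable under $P$, hence also under $P_\varepsilon$. Taking $f=b_\varepsilon-b$, dominated convergence gives $\mathbb E|\varphi_\varepsilon-\varphi_0|\to0$.

*Step 2: the exact difference quotient.* The block $(\pi,m)$ is correct for $P$, and the block $(p_\varepsilon,b_\varepsilon)$ is correct for $P_\varepsilon$. Applying Lemma 1 to each law gives

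$$\mathbb E\varphi_\varepsilon=0,\qquad \mathbb E_\varepsilon\varphi_\varepsilon=(\theta_\varepsilon-\theta)\,\mathbb E_\varepsilon w_\varepsilon.$$

The two left-hand sides differ by $\varepsilon\,\mathbb E(h\varphi_\varepsilon)$. Hence, by Step 1,

$$\frac{\theta_\varepsilon-\theta}{\varepsilon}=\frac{\mathbb E(h\varphi_\varepsilon)}{\mathbb E_\varepsilon w_\varepsilon}\longrightarrow\mathbb E(h\,\psi^{\mathrm{eif}}).$$

This is (3), and $\mathbb E\varphi_0=0$ gives mean zero.

For uniqueness, the difference of two integrable, mean-zero solutions is orthogonal to every bounded function. It is then orthogonal to its own sign, so it vanishes. Finally, $H$ is a difference of two terms in $[0,1/K(u)]$, and $0\le w\le p_{zs}$. With overlap, this gives the boundedness claim. ∎

### B.2 Proof of Proposition 1

Let $\tilde\psi^{(j)}$ denote $\psi^{(j)}$ evaluated at the limits in Condition R, and put $\tilde{\mathcal S}=e^{-\tilde\Lambda}$. As in (4), we have $\tilde\psi^{(2)}=V(\tilde\pi,\tilde p)$ and $\tilde\psi^{(1)}=\Psi(\tilde\pi,\tilde p,\tilde m,\tilde b)$, where

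$$\tilde m=\tilde{\mathcal S}(u)/\tilde{\mathcal S},\qquad \tilde b=\tilde w/(\tilde\pi_z\tilde p_{zs}\tilde K).$$

Both $\tilde\psi^{(1)}$ and $\tilde\psi^{(2)}$ are covered by Lemma 1: the pair $(\tilde p,\tilde b)$ is correct on $\mathcal M_{\pi+e+C}$, the pair $(\tilde\pi,\tilde m)$ on $\mathcal M_{\pi+T}$, and the pair $(\tilde p,\tilde m)$ on $\mathcal M_{e+T}$. In each case their conditional means are $w\mathcal S(u)$ and $w$. It therefore suffices to show that $\tilde\psi^{(j)}$ is integrable and that $\mathbb P_n\hat\psi^{(j)}\to\mathbb E\tilde\psi^{(j)}$ in probability.

On bounded covariate sets, $\hat\psi^{(j)}\to\tilde\psi^{(j)}$ uniformly in probability. This is immediate for all terms except the integral in $H$. For that term, put $\hat f=1/(\hat{\mathcal S}\hat K)$ and $\tilde f=1/(\tilde{\mathcal S}\tilde K)$. For every interval $I\subset[0,u]$,

$$\Big|\int_I\hat f\,d\hat\Lambda-\int_I\tilde f\,d\tilde\Lambda\Big|\le\hat\Lambda(u)\sup_r|\hat f-\tilde f|+2\tilde f(u)\sup_r|\hat\Lambda-\tilde\Lambda|.$$

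To obtain the last term, write $\tilde f=\int_0^{\tilde f(u)}\mathbb I(\tilde f>v)\,dv$, and note that $I\cap\{\tilde f>v\}$ is an interval because $\tilde f$ is nondecreasing.

It follows that $|\tilde\psi^{(j)}|\le M$, and that for every $L$

$$\mathbb P_n|\hat\psi^{(j)}-\tilde\psi^{(j)}|\le o_P(1)+2\,\mathbb P_n\{M\,\mathbb I(\|X\|>L)\}.$$

Apply the law of large numbers to the last term and to $\mathbb P_n\tilde\psi^{(j)}$, and then let $L\to\infty$. ∎

## Appendix C. Two extensions

Neither extension is used in Appendices A and B.

### C.1 Event times with atoms

Suppose there is no censoring before $u$, and that in the cell $(z,s)$ the time $T$ equals some $t_0\in(0,u)$ with probability $1-q\in(0,1)$ and exceeds $u$ otherwise. With $\Lambda=-\log\mathcal S_{zs}$, the function $H$ has conditional mean $q(q-1-\log q)>0$. The formula in Theorem 2 therefore has to be modified.

Allow atoms in $d\Lambda=dF/y$, let $\Lambda^c$ be its continuous part, and define

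$$\mathcal S(r)=e^{-\Lambda^c(r)}\prod_{t<r}\{1-\Delta\Lambda(t)\}.$$

This product is the unique bounded solution of $\mathcal S(r)=1-\int_{[0,r)}\mathcal S\,d\Lambda$ (Gill and Johansen, 1990). Under $P$, the function $\mathcal S_{zs}$ solves the same equation by Appendix A.2, so Theorem 1 still holds.

Set $m(r)=\mathcal S(u)/\mathcal S(r+)$ for $r<u$ and $m(0-)=\mathcal S(u)$, so that $m(u-)=1$. For any bounded, nondecreasing, right-continuous $\tilde m$, integration by parts gives

$$\int_{[0,t)}(\mathcal S\,d\tilde m+\tilde m\,d\mathcal S)=\mathcal S(t)\,\tilde m(t-)-\tilde m(0-).$$

For $\tilde m=m$ the right side is zero for all $t\le u$, so $dm=m\,d\Lambda$. Thus (1) holds, and Appendix A.1 applies with $\tilde m(0-)$ and $\tilde m(u-)$ in place of $\tilde m(0)$ and $\tilde m(u)$.

In Appendix B.1, only the convergence $\mathcal S_\varepsilon\to\mathcal S$ needs a new justification. The inequality $|\prod\alpha_i-\prod\beta_i|\le\sum|\alpha_i-\beta_i|$ for factors in $[0,1]$ gives $|\mathcal S_\varepsilon-\mathcal S|\le(\kappa^2-1)\Lambda(u)$. Theorem 2 therefore holds without the continuity requirement, with

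$$H=\mathcal S(u)\left[\int_{[0,u)}\frac{\mathbb I(U\ge r)\,d\Lambda(r)}{\mathcal S(r+)K(r)}-\frac{\delta\,\mathbb I(U<u)}{\mathcal S(U+)K(U)}\right].$$

### C.2 General regular submodels

Let $P_\varepsilon$ be a path of admissible laws through $P$ that is differentiable in quadratic mean, with a possibly unbounded score $h$. Suppose that the weights $b_\varepsilon$ are uniformly bounded. By Theorem 1, this is so if Assumptions 1–5 hold along the path with $\pi_zK(u)$ uniformly bounded away from zero. We show that (3) remains true.

Choose versions of the conditional laws for which admissibility and the bound hold at every covariate value. Then $\varphi_\varepsilon$ is uniformly bounded, and the two applications of Lemma 1 give

$$(\theta_\varepsilon-\theta)\,\mathbb E_\varepsilon w_\varepsilon=\int\varphi_\varepsilon\,d(P_\varepsilon-P).$$

Factor the difference of densities as a difference of squares. The Cauchy–Schwarz inequality then shows that $(P_\varepsilon-P)/\varepsilon\to hP$ in total variation norm. The right side of the display is thus $\varepsilon\{\mathbb E(h\varphi_\varepsilon)+o(1)\}$.

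By the triangle inequality, $\mathbb E\|P_\varepsilon(\cdot\mid X)-P(\cdot\mid X)\|\le2\|P_\varepsilon-P\|\to0$. Every sequence $\varepsilon\to0$ therefore has a subsequence along which the conditional laws converge in total variation for $P$-almost every $X$. At such $X$ we have $p_\varepsilon\to p$. Because $y(u)>0$, the functions $y_\varepsilon$, $\Lambda_\varepsilon$ and $b_\varepsilon$ also converge, uniformly in $r$. Dominated convergence gives $\mathbb E(h\varphi_\varepsilon)\to\mathbb E(h\varphi_0)$ and $\mathbb E_\varepsilon w_\varepsilon\to e_g$, which proves (3). ∎

## References

Bai, X., Tsiatis, A. A. and O'Brien, S. M. (2013). Doubly-robust estimators of treatment-specific survival distributions in observational studies with stratified sampling. *Biometrics* **69** 830–839.

Chen, Y., Kennedy, E. H. and Balakrishnan, S. (2026). On the equivalence between Neyman orthogonality and pathwise differentiability. arXiv:2603.15817.

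Cheng, C., Liu, B., Wruck, L., Li, F. and Li, F. (2026). Multiply robust estimation for causal survival analysis with treatment noncompliance. *Annals of Applied Statistics*, doi:10.1214/25-AOAS2117. arXiv:2305.13443.

Chernozhukov, V., Escanciano, J. C., Ichimura, H., Newey, W. K. and Robins, J. M. (2022). Locally robust semiparametric estimation. *Econometrica* **90** 1501–1535.

Ding, P. and Lu, J. (2017). Principal stratification analysis using principal scores. *Journal of the Royal Statistical Society, Series B* **79** 757–777.

Frangakis, C. E. and Rubin, D. B. (2002). Principal stratification in causal inference. *Biometrics* **58** 21–29.

Gill, R. D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. *Annals of Statistics* **18** 1501–1555.

Jiang, Z., Yang, S. and Ding, P. (2022). Multiply robust estimation of causal effects under principal ignorability. *Journal of the Royal Statistical Society, Series B* **84** 1423–1445.

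Kennedy, E. H. (2022). Semiparametric doubly robust targeted double machine learning: a review. arXiv:2203.06469.

Luedtke, A. (2024). Simplifying debiased inference via automatic differentiation and probabilistic programming. arXiv:2405.08675.

Molina, J., Rotnitzky, A., Sued, M. and Robins, J. M. (2017). Multiple robustness in factorized likelihood models. *Biometrika* **104** 561–581.

Robins, J. M. and Rotnitzky, A. (2001). Comment on "Inference for semiparametric models: some questions and an answer." *Statistica Sinica* **11** 920–936.

Rotnitzky, A., Smucler, E. and Robins, J. M. (2021). Characterization of parameters with a mixed bias property. *Biometrika* **108** 231–238.

Rubin, D. and van der Laan, M. J. (2007). A doubly robust censoring unbiased transformation. *International Journal of Biostatistics* **3**(1).

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

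Westling, T., Luedtke, A., Gilbert, P. B. and Carone, M. (2024). Inference for treatment-specific survival curves using machine learning. *Journal of the American Statistical Association* **119**. arXiv:2106.06602.

Ying, A. (2024). Deepening the understanding of double robustness geometrically. arXiv:2404.13960.
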